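# THE LARGEST ITERATED LOGARITHM LIMIT SET FOR L-STATISTICS WITH SCORES UNDER A POWER ENVELOPE

Claude

*Autonomous unpublished manuscript*

Consider linear combinations of a fixed monotone function of uniform order statistics, with locally convergent scores under a power envelope. We give necessary and sufficient conditions for Wellner's law of the iterated logarithm to hold for all such scores. Under a variance condition and a condition on the extremes, we compute the largest limit set that these scores can produce. For continuous score functions on $[0,1]$ the condition $EX^2\log^+|X|<\infty$ implies the law, and no moment of smaller order does. In particular, a statistic can satisfy Stigler's central limit theorem and violate the law of the iterated logarithm under every centering.

## 1. Introduction

Wellner [14, Theorem 4] proved a law of the iterated logarithm for functions of order statistics under growth conditions that keep a power $t^\delta$ in reserve. For the sample mean his theorem therefore needs a moment of order greater than two. Yet a finite variance suffices for the Hartman–Wintner theorem, and also for Stigler's central limit theorem [13], which allows any bounded continuous score function. We determine how much of the reserve can be given up, and what happens beyond that point.

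Let $\xi_1,\xi_2,\dots$ be independent uniform $(0,1)$ rv's. The first $n$ have order statistics $\xi_{n1}\le\dots\le\xi_{nn}$ and empirical df $\Gamma_n$, and $U_n=n^{1/2}(\Gamma_n-I)$, where $I(t)=t$. Write $Lx=\log(x\vee e)$, $b_n=(2LLn)^{1/2}$ and $q(t)=[t(1-t)]^{1/2}$. Throughout, $g$ is a fixed nondecreasing left continuous function on $(0,1)$, and
$$B(t)=t^{-\beta_1}(1-t)^{-\beta_2}$$
with $\beta_1,\beta_2$ real. Given scores $c_{ni}$, let $J_n=c_{ni}$ on $((i-1)/n,i/n]$ and set
$$T_n=n^{-1}\sum_{i=1}^n c_{ni}\,g(\xi_{ni}),\qquad \mu_n=\int_0^1J_ng\,dI,\qquad Z_n=n^{1/2}(T_n-\mu_n).\tag{1}$$

We call the scores *admissible with limit* $J$ if they satisfy the hypotheses placed on scores in [14]. That is, $J$ is measurable, $|J|\le B$, all $|J_n|\le B$, and for $dg$-almost every $t$ the function $J$ is continuous at $t$ and $J_n\to J$ uniformly near $t$. Put
$$\sigma^2=\iint(s\wedge t-st)J(s)J(t)\,dg(s)\,dg(t).$$
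We say that *the LIL holds* if, with probability one, $Z_n/b_n$ is relatively compact with limit set $[-\sigma,\sigma]$.

The decisive quantities are
$$\Lambda(x)=\int_{[1/x,\,1-1/x]}Bq\,dg,\qquad \lambda=\limsup_{n\to\infty}\frac{\Lambda(n)}{(\pi LLn)^{1/2}}.\tag{2}$$
Under Assumptions V and E of Section 2, the limit set of $Z_n/b_n$ lies in $[-\sigma-\lambda,\sigma+\lambda]$ (Theorem 1). For every admissible limit $J$, some scores fill this whole interval, although $Z_n$ is asymptotically $N(0,\sigma^2)$ (Theorem 2). The two assumptions are also necessary. Hence the LIL holds for all admissible scores exactly when V and E hold and $\lambda=0$. For $\beta_1,\beta_2\ge0$, Theorem 3 produces counterexamples with the classical scores $J(i/(n+1))$. Section 6 deduces the sharp growth condition, moment condition and modulus of continuity.

REMARK 1. Taking $g=F^{-1}$ gives linear combinations of the order statistics of a sample from $F$. We do not treat the varying or nonmonotone functions $g_n$, or the separate quantile terms, allowed in [14]. Our counterexamples apply a fortiori to that wider setting.

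Boos [3] obtained a law of the iterated logarithm from a differential of the L-functional. For Lipschitz $J$, Li, Rao and Tomkins [9] found necessary and sufficient conditions, and Li, Liu and Rosalsky [8] treated infinite variance. Mason and Shorack [10] characterized asymptotic normality for regular scores. The constant $\lambda$ does not arise in these characterizations, because smoothness of $J$ suppresses it; see Theorem 3(a).

The use of Banach space limit theorems for L-statistics goes back at least to Norvaiša and Zitikis [11]. When $B=1$, boundedness of $\Lambda$ is the familiar condition $\int[F(1-F)]^{1/2}dx<\infty$ for the empirical process in $L^1$; see [2] and [4]. In that case Theorem 1 is a short deduction from the inequality of de Acosta, Kuelbs and Ledoux [1]. Our main contribution is the matching lower bounds.

## 2. Almost sure integral bounds for the empirical process

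Let $d\rho=B\,dg$ and $D(\theta)=\{t:t\wedge(1-t)<\theta\}$, and define
$$v^2(D)=\iint_{D\times D}(s\wedge t-st)\,d\rho(s)\,d\rho(t).$$
The supremum norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line.

ASSUMPTION V (Variance). $v((0,1))<\infty$.

ASSUMPTION E (Extremes). If $\beta_1<0$, then
$$\int_0^{1/2}\left\{\frac{|g(t)|}{(LL|g(t)|)^{1/2}}\right\}^{4/(1-2\beta_1)}t\,dt<\infty .$$
If $\beta_2<0$, the same holds with $\beta_2$ and $g(1-t)$ in place of $\beta_1$ and $g(t)$.

When $B=1$ and $g=F^{-1}$, Assumption V says that $F$ has finite variance, and Assumption E is void.

For $j\ge1$ put $\Delta_j=(2^{-j-1},2^{-j}]$ and $\epsilon_j=2^{-j/2}\rho(\Delta_j\cup(1-\Delta_j))$. The kernel $s\wedge t-st$ is at most $\min(s,t,1-s,1-t)$, and is at least $2^{-j-2}$ on $\Delta_j^2$ and on $(1-\Delta_j)^2$. Hence
$$c\sum_j\epsilon_j^2\le v^2((0,1))\le\sum_{j,k}2^{-|j-k|/2}\epsilon_j\epsilon_k\le C\sum_j\epsilon_j^2.$$
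Thus V is equivalent to $\sum\epsilon_j^2<\infty$. Under V, summation over $j$ and the Cauchy–Schwarz inequality give, as $x\to\infty$ and uniformly in $y\ge x$,
$$\rho[1/x,1-1/x]=O(x^{1/2}),\qquad\Lambda(x)=o((Lx)^{1/2}),\qquad\Lambda(y)-\Lambda(x)=o(1)(L(y/x))^{1/2}.\tag{3}$$

We use the following case of an inequality of Einmahl and Li [5, Theorem 4 of the arXiv version]. If $Y_i$ are independent centered rv's in a separable Banach space with norm $|\cdot|$, then for $0<\eta\le1$ and $x>0$,
$$P\Big(\max_{l\le n}\Big|\sum_1^lY_i\Big|\ge(1+\eta)E\Big|\sum_1^nY_i\Big|+x\Big)\le\exp\Big(-\frac{x^2}{3\sum_1^nE|Y_i|^2}\Big)+\frac{C_\eta}{x^3}\sum_1^nE|Y_i|^3.\tag{4}$$

LEMMA 1. *Assume* V. *Let $\theta_n>0$ be eventually nonincreasing, let $v_0=\lim v(D(\theta_n))$, and let $\eta>0$. With probability one, for all large $n$,*
$$\int_{D(\theta_n)}|U_n|\,d\rho\le\big((2/\pi)^{1/2}+\eta\big)\int_{D(\theta_{[n/2]})\setminus D(1/n)}q\,d\rho+(3v_0+\eta)b_n .$$

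PROOF. We have $E|U_n(t)|\le2n^{1/2}q^2(t)$. The $L^1$ form of the Berry–Esseen theorem also gives $E|U_n(t)|\le(2/\pi)^{1/2}q(t)+Cn^{-1/2}$. Use the first bound on $D(1/n)$ and the second elsewhere. For every Borel set $D$ this yields
$$E\int_D|U_n|\,d\rho\le(2/\pi)^{1/2}\int_{D\setminus D(1/n)}q\,d\rho+C\sum_j2^{-|j-\log_2n|/2}\epsilon_j,\tag{5}$$
and the last sum tends to zero.

Let $Y_i(t)=1\{\xi_i\le t\}-t$. Direct computation gives $E|Y_1(s)Y_1(t)|\le3(s\wedge t-st)$, so $E(\int_D|Y_1|\,d\rho)^2\le3v^2(D)$. In particular $\chi_i=\int|Y_i|\,d\rho$ has a finite second moment. With $n_k=[a^k]$ and $1<a<2$, it follows that
$$\sum_kn_kP(\chi_1>n_k^{1/2})<\infty,\qquad \sum_kn_k^{-1/2}E\chi_1^31\{\chi_1\le n_k^{1/2}\}<\infty,$$
and that $n_kE\chi_11\{\chi_1>n_k^{1/2}\}=o(n_k^{1/2})$.

Put $D_k=D(\theta_{n_{k-1}})$. Apply (4) in $L^1(D_k,\rho)$ to the centered versions of $Y_i1\{\chi_i\le n_k^{1/2}\}$, $i\le n_k$, with $x=(3v_0+\eta)n_k^{1/2}b_{n_k}$. The exponential term is eventually at most $(\log n_k)^{-2}$, so both terms are summable in $k$. Almost surely the truncation eventually has no effect on the sample. The centering and truncation change the partial sums and the expected norm by $o(n_k^{1/2})$. Hence, a.s. for large $k$ and $n_{k-1}<n\le n_k$,
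$$\int_{D_k}|U_n|\,d\rho\le\Big(\frac{n_k}{n}\Big)^{1/2}\Big\{(1+\eta)E\int_{D_k}|U_{n_k}|\,d\rho+(3v_0+\eta)b_{n_k}+o(1)\Big\}.$$
Here $D(\theta_n)\subset D_k\subset D(\theta_{[n/2]})$, and $\Lambda(n_k)-\Lambda(n)\to0$ by (3). Insert (5), take $a$ close to $1$, and decrease $\eta$. □

Let $A_n(t)$ be the average of $J_n$ over the interval between $t$ and $\Gamma_n(t)$, with $A_n(t)=J_n(t)$ if these points coincide. Whenever $J_ng$ is integrable, Fubini's theorem gives the representation underlying [12] and [14]:
$$Z_n=-n^{1/2}\int_0^1\int_t^{\Gamma_n(t)}J_n(u)\,du\,dg(t)=-\int A_nU_n\,dg.\tag{6}$$
The integrability holds under V if $|J_n|\le MB$. Indeed, $\beta_1<0$ forces $c_{n1}=0$, while $\beta_1\ge0$ gives $\int_0^{1/2}t\,dg\le C\sum2^{-j/2}\epsilon_j<\infty$. The other endpoint is similar.

LEMMA 2. *Assume* V *and* E, *and suppose $|J_n|\le MB$ for all $n$. Let $h_n=(Ln)^4/n$. With probability one,*
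$$\sup_{t\notin D(h_n)}\frac{|\Gamma_n(t)-t|}{t\wedge(1-t)}=O(1/\log n)\tag{7}$$
*and*
$$\int_{D(h_n)}(|A_n|+B)|U_n|\,dg=o(b_n).\tag{8}$$

PROOF. Almost surely no $\xi_i$ is an atom of $dg$, so by reflection it suffices to consider $t\le\frac12$. For $t\ge h_n$, Chernoff's bound gives
$$P(|\Gamma_n(t)-t|>t/\log n)\le2\exp(-(\log n)^2/3).$$
Apply this at the $O(\log^2n)$ points $h_n(1+1/\log n)^l$ in $(0,1)$. Monotonicity and the Borel–Cantelli lemma give (7).

Lemma 1 and (3) show that $\int_{D(h_n)}|U_n|\,d\rho=o(b_n)$. For (8) it therefore suffices to treat those $t<h_n$ at which $|A_n(t)|>CB(t)$. We may assume $\Gamma_n(h_n)\le\frac12$. Write $\beta=\beta_1$, $\gamma=\frac12-\beta$ and $\nu_n=n\Gamma_n$, and let $2^m\le n<2^{m+1}$. Note that $dg(\Delta_j)\le C2^{j\gamma}\epsilon_j$.

Suppose first that $\beta\ge0$. Then $|J_n|\le Cn^\beta$ on $(0,\frac12]$. Hence $|A_n(t)|\le CB(t)$ unless $t>1/n$ and $\Gamma_n(t)<t/16$, and in that case $|A_nU_n|\le Cn^{1-\gamma}t$. If such a $t$ lies in $\Delta_j$, then $j\le m$ and the event
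$$E_{mj}=\{\nu_{2^m}(2^{-j-1})<2^{m-j-3}\}$$
occurs. Its probability is at most $\exp(-2^{m-j}/8)$. These $t$ contribute at most
$$Q_m=C\sum_{j\le m}2^{(m-j)(1-\gamma)}\epsilon_j1_{E_{mj}}.$$
By Minkowski's inequality, $(EQ_m^2)^{1/2}$ is bounded by the convolution of $(\epsilon_j)$ with a summable sequence. So $\sum EQ_m^2<\infty$, and $Q_m\to0$ a.s.

Now suppose that $\beta<0$. Then $|A_n(t)|\le CB(t)$ unless $\Gamma_n(t)>16t$, and in that case $|A_nU_n|\le Cn^{-\gamma}\nu_n(t)^{1-\beta}$. Put $M_{mj}=\nu_{2^{m+1}}(2^{-j})$. The exceptional $t>2^{-m-1}$ contribute at most
$$C\sum_{j\le m}2^{-(m-j)\gamma}\epsilon_j\,M_{mj}^{1-\beta}1\{M_{mj}>4EM_{mj}\}.$$
Since $P(M_{mj}\ge k)\le(e/4)^k$ for $k>4EM_{mj}$, the random factors have bounded second moments. This sum therefore tends to zero a.s., as before.

There remain the points $t\le2^{-m-1}$. Since $c_{n1}=0$, we have $A_n(t)=0$ there unless $\nu_n(t)\ge2$. With $G(t)=(g(\frac12)-g(t))^+$, their contribution is at most
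$$Q_m'=C2^{-m\gamma}M_{m,m+1}^{1-\beta}\max_{i<l\le2^{m+1}}G(\xi_i\vee\xi_l).$$
Define
$$\Sigma(a)=\sum_m4^mP\big(G(\xi_1)>a2^{m\gamma}b_{2^m}\big)^2,\qquad\phi(x)=\big(x/(LLx)^{1/2}\big)^{2/\gamma}.$$
The squared probability equals $P(G(\xi_1\vee\xi_2)>a2^{m\gamma}b_{2^m})$. Summing the geometric series shows that $1+\Sigma(a)$ is comparable to $1+E\phi(G(\xi_1\vee\xi_2)/a)$. Also $\phi(ux)\le u^{2/\gamma}\phi(x)$ for $u\ge1$. Consequently,
$$\begin{aligned}&\Sigma(a)\le Ca^{-2/\gamma}\ \text{ for }0<a\le1,&&\text{if E holds at }0;\\&\Sigma(a)=\infty\ \text{ for all }a>0,&&\text{if E fails at }0.\end{aligned}\tag{9}$$
Given a pair $\xi_i,\xi_l$, the number of the other observations in $(0,2^{-m-1}]$ is binomial with mean at most one. It equals $k$ with probability at most $1/k!$. A union bound over pairs gives, for every $\eta>0$,
$$\sum_mP(Q_m'>\eta b_{2^m})\le C\sum_{k\ge0}\frac1{k!}\,\Sigma\big(c\eta(k+2)^{\beta-1}\big)<\infty.$$
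Thus $Q'_m=o(b_{2^m})$ a.s. □

## 3. Sign patterns and the Brownian bridge

For the lower bounds we divide $(0,1)$ into cells and give the scores a constant sign on each cell. There will be so few sign patterns that all of them can be tried, at different sample sizes, before $U_n$ has moved appreciably. The two lemmas below make this precise.

By (6), if $\|\Gamma_n-I\|\le h$ and $\varphi$ is $dg$-integrable, then
$$\Big|Z_n+\int\varphi U_n\,dg\Big|\le\|U_n\|\int\sup_{|u-t|\le h}|J_n(u)-\varphi(t)|\,dg(t).\tag{10}$$
Let $\ell(t)=\log(t/(1-t))$.

LEMMA 3. *Assume* V. *Let $N\ge3$, $0<\delta\le1$ and $0<h\le1/(24N)$. There are consecutive intervals $K_1,\dots,K_d$, with $d\le2\delta^{-1}\log N+2$, having the following properties.*

(i) *Each $\ell(K_k)$ has length $\delta$, and*
$$[1/N,1-1/N]\subset\textstyle\bigcup_kK_k\subset[1/(3N),1-1/(3N)].$$

(ii) *The set $H$ of points within $2h$ of an endpoint of some $K_k$ has $\rho(H)\le CN^2h/\delta$.*

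(iii) *For every $s\in\{-1,0,1\}^d$, the function $\varphi_s=B\sum_ks_k1_{K_k}$ satisfies*
$$\int\sup_{|u-t|\le2h}|\varphi_s(u)-\varphi_s(t)|\,dg(t)\le CN^2h/\delta.$$

PROOF. Cut $(0,1)$ at the points where $\ell(t)\in a+\delta\mathbb Z$, and keep the cells meeting $[1/N,1-1/N]$. This gives (i) and the bound on $d$.

Only points of $[1/(4N),1-1/(4N)]$ matter in (ii) and (iii), and this interval has $\rho$-measure $O(N^{1/2})$ by (3). If $a$ is uniform on $[0,\delta)$, each such point lies in $H$ with probability at most $CNh/\delta$. Some value of $a$ therefore gives (ii). The integrand in (iii) is at most $CB(t)$ on $H$, and at most $CNhB(t)$ elsewhere. □

LEMMA 4. *Let $K_1,\dots,K_d$ be disjoint Borel subsets of $(0,1)$ with union $O$, such that each $\ell(K_k)$ has diameter at most $\delta$. Let $W$ be a Brownian bridge and $\zeta_k=\int_{K_k}W\,d\rho$. Then*
$$E\sum_k|\zeta_k|\ge(2/\pi)^{1/2}e^{-\delta/4}\int_Oq\,d\rho,$$
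*and for $x>0$,*
$$P\Big(\Big|\sum_k|\zeta_k|-E\sum_k|\zeta_k|\Big|>x\Big)\le2\exp\big(-x^2/(2v^2(O))\big).$$

PROOF. We have $s\wedge t-st=q(s)q(t)e^{-|\ell(s)-\ell(t)|/2}$. So $\zeta_k$ is centered normal with standard deviation at least $e^{-\delta/4}\int_{K_k}q\,d\rho$, which gives the first bound. Next, $\sum|\zeta_k|$ is the maximum of the centered jointly normal rv's $\sum\pm\zeta_k$, each of variance at most $v^2(O)$. The second bound is the Gaussian concentration inequality for such a maximum [7, Section 7.1]. □

We also use the theorem of Komlós, Major and Tusnády [6]. On a suitable probability space carrying the $\xi_i$ there are independent Brownian bridges $W^{(i)}$ such that
$$\|U_n-W_n\|=O(n^{-1/2}\log^2n)\quad\text{a.s.},\qquad W_n=n^{-1/2}\sum_1^nW^{(i)}.\tag{11}$$

## 4. The largest limit set

Under V, the rv $S_n=-\int JU_n\,dg$ is $n^{-1/2}$ times a sum of $n$ i.i.d. centered rv's of variance $\sigma^2$. By the Hartman–Wintner–Strassen theorem, $S_n/b_n$ is a.s. relatively compact with limit set $[-\sigma,\sigma]$.

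For admissible scores and fixed $\theta>0$, dominated convergence gives
$$e_n(\theta)\equiv\int_{[\theta,1-\theta]}\ \sup_{|u-t|\le2n^{-1/4}}|J_n(u)-J(t)|\,dg(t)\to0.\tag{12}$$
Recall also that $\|U_n\|=O(b_n)$ a.s., by the Chung–Smirnov theorem.

THEOREM 1. *Under Assumptions* V *and* E, *all admissible scores satisfy*
$$\limsup_{n\to\infty}|Z_n-S_n|/b_n\le\lambda\quad\text{a.s.}$$
*In particular $\limsup|Z_n|/b_n\le\sigma+\lambda$ a.s., and the LIL holds if $\lambda=0$.*

PROOF. By (6), $Z_n-S_n=-\int(A_n-J)U_n\,dg$. The integral over $[\theta,1-\theta]$ is $o(b_n)$ by (12). The Hartman–Wintner theorem gives
$$\limsup b_n^{-1}\Big|\int_{D(\theta)}JU_n\,dg\Big|\le v(D(\theta)).$$
By (7), $|A_n|\le(1+o(1))B$ uniformly outside $D(h_n)$. Hence (8) and Lemma 1 give
$$\limsup b_n^{-1}\int_{D(\theta)}|A_nU_n|\,dg\le\lambda+3v(D(\theta)).$$
Finally, $v(D(\theta))\to0$ as $\theta\to0$. □

THEOREM 2. (a) *Assume* V *and* E, *and let $J$ be the limit of some admissible scores. Then there are admissible scores with the same limit $J$ for which*

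(i) *$Z_n$ converges in distribution to $N(0,\sigma^2)$;*

(ii) *with probability one the limit set of $Z_n/b_n$ is $[-\sigma-\lambda,\sigma+\lambda]$, read as the real line if $\lambda=\infty$;*

(iii) *for every sequence of constants $a_n$,*
$$\limsup n^{1/2}|T_n-a_n|/b_n\ge\sigma+\lambda\quad\text{a.s.}$$

(b) *If* V *or* E *fails, there are admissible scores with limit $J=0$, and with every $\mu_n$ finite, for which $\limsup|Z_n|/b_n=\infty$ a.s.*

PROOF. (a) Let $c^0_{ni}$ be admissible scores with limit $J$, and let $e_n$ in (12) refer to them. For large $m$ apply Lemma 3 with
$$N_m=\exp(m/\log^2m),\qquad\delta_m=1/\log m,\qquad h=2^{-m/4}.$$
The number $d_m$ of cells is $o(m)$. Thus $N_m$, $2^{d_m}$ and $1/\delta_m$ are all $2^{o(m)}$. Choose $\theta_m\downarrow0$ so slowly that
$$\sup_{n\ge2^m}e_n(\theta_m/3)\to0,\qquad\Lambda(3/\theta_m)=o((\log m)^{1/2}).\tag{13}$$

Call a cell *inner* if it meets $[\theta_m,1-\theta_m]$, and *outer* otherwise. The union $R_m$ of the inner cells lies in $[\theta_m/3,1-\theta_m/3]$. It eventually contains any given compact subset of $(0,1)$, so $\tau_m\equiv v(R_m^c)\to0$.

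To each $n\in[2^m,2^{m+1})$ assign a vector $s(n)$ that vanishes on the inner cells. Let an initial run of at most $2^{d_m}$ values of $n$ receive all the $\pm1$ patterns on the outer cells, and put $s(n)=0$ afterwards. For $1<i<n$ let $t_{ni}$ minimize $B$ on $[(i-1)/n,i/n]$, and define
$$c_{ni}=c^0_{ni}1_{R_m}(t_{ni})+\varphi_{s(n)}(t_{ni}),\qquad c_{n1}=c_{nn}=0.$$
For the finitely many remaining $n$ use zero scores. These scores are admissible with limit $J$.

Apply (10) with $\varphi=J1_{R_m}+\varphi_{s(n)}$. By Lemma 3 the integral on its right side is at most $e_n(\theta_m/3)+CN_m^2h/\delta_m$, which tends to zero. Since $\int|\varphi|\,dg\le CN_m^{1/2}$, (11) then gives
$$Z_n=\tilde Z_n+o(1)(1+\|U_n\|)\quad\text{a.s.},\qquad\tilde Z_n\equiv-\int(J1_{R_m}+\varphi_{s(n)})W_n\,dg.\tag{14}$$
The rv $\tilde Z_n$ is centered normal, with standard deviation within $2\tau_m$ of $\sigma$. As $\|U_n\|=O_P(1)$, this proves (i).

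By Theorem 1, for (ii) we may assume $\lambda>0$, and we need only show that every point of the interval is a limit point. Put
$$\tilde S_m=-\int JW_{2^m}\,dg,\qquad\zeta_{mk}=\int_{K_k}W_{2^m}\,d\rho,$$
where $k$ now ranges over the outer cells. Consider the three quantities
$$\int_{R_m^c}JW_{2^m}\,dg,\qquad\max_k|\zeta_{mk}|,\qquad\sum_k|\zeta_{mk}|-E\sum_k|\zeta_{mk}|.$$
By the normal tail bound and Lemma 4, the probability that any of them exceeds $\eta(\log m)^{1/2}$ in absolute value is at most $2(d_m+2)m^{-\eta^2/(2\tau_m^2)}$. This is summable, so all three are $o(b_{2^m})$ a.s.

In the initial run we have $\|U_n-U_{2^m}\|\le2^{1+d_m-m/2}$. We may therefore replace $W_n$ by $W_{2^m}$ in (14). Uniformly over that run,
$$Z_n=\tilde S_m-\sum_ks_k(n)\zeta_{mk}+o(b_{2^m})\quad\text{a.s.}$$
Changing one sign at a time moves the sum from $-\sum|\zeta_{mk}|$ to $\sum|\zeta_{mk}|$ in steps of size $o(b_{2^m})$. Hence the values $Z_n/b_{2^m}$ in the run come within $o(1)$ of every point of
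$$\tilde S_m/b_{2^m}+[-\lambda_m,\lambda_m],\qquad\lambda_m\equiv E\sum_k|\zeta_{mk}|/b_{2^m}.\tag{15}$$

Lemma 4 and (13) give
$$\lambda_m\ge(1-o(1))\Lambda(N_m)(\pi\log m)^{-1/2}-o(1).$$
Fix $0<\lambda'<\lambda''<\lambda$. There are arbitrarily large $n$ with $\Lambda(n)\ge\lambda''(\pi LLn)^{1/2}$. For such an $n$, choose $M$ with $N_{M-1}<n\le N_M$. For $M\le m\le2M$ we then have $\Lambda(N_m)\ge\Lambda(n)$ and $\log m\sim LLn$. Thus $\mathcal M=\{m:\lambda_m\ge\lambda'\}$ contains all integers of $[M,2M]$ for infinitely many $M$.

We claim that each $x$ with $|x|<\sigma$ is a.s. a limit point of $\tilde S_m/b_{2^m}$ along $\mathcal M$. Take an integer $r$ so large that $x^2<\sigma^2(1-2^{-r})$. As $m$ runs through the multiples of $r$, the rv's $\tilde S_m-2^{-r/2}\tilde S_{m-r}$ are independent $N(0,\sigma^2(1-2^{-r}))$. For large $m$ each lies within $\eta b_{2^m}$ of $xb_{2^m}$ with probability at least $1/m$. The sum of $1/m$ over the multiples of $r$ in $\mathcal M$ diverges, so this happens infinitely often. Also $\limsup|\tilde S_m|/b_{2^m}\le\sigma$. Letting $r\to\infty$ and $\eta\to0$ proves the claim. If $\sigma=0$, it holds trivially for $x=0$.

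By (15), $x+y$ is a limit point of $Z_n/b_n$ for every $|y|\le\lambda'$. Take $x$ and $\lambda'$ rational and pass to the closure. This proves (ii).

For (iii), put $a_n'=n^{1/2}(a_n-\mu_n)$. By the Hewitt–Savage law, $\limsup|Z_n-a_n'|/b_n$ is a.s. a constant $z\in[0,\infty]$. By (14), $\limsup|\tilde Z_n-a'_n|/b_n=z$. The sequences $(\tilde Z_n)$ and $(-\tilde Z_n)$ have the same law, so $\limsup|\tilde Z_n+a_n'|/b_n=z$ as well. The triangle inequality and (ii) give $\sigma+\lambda\le z$.

(b) Suppose V fails. Then $v(D(1/k))=\infty$ for every $k$. Choose a continuous $f_k$, with $0\le f_k\le B/2$ and compact support in $D(1/k)$, whose value of $\sigma$ exceeds $k$. For large $n$ the scores $f_k(i/n)$ satisfy $|J_n|\le B$, and $J_n$ vanishes outside $D(2/k)$. By (10) and the Hartman–Wintner theorem, they give $\limsup Z_n/b_n>k$ a.s.

We can therefore choose successive disjoint finite ranges of $n$ such that, with these scores on the $k$th range, $\max Z_n/b_n>k$ there with probability at least $1-2^{-k}$. Use zero scores elsewhere. The resulting scores are admissible with limit $0$, and the Borel–Cantelli lemma gives the assertion.

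Suppose finally that V holds and E fails, say at $0$. Use the notation of the proof of Lemma 2. For large $n$ let $c_{n2}=n^\beta/2$, and let all other scores vanish. These scores are admissible with limit $0$. Since
$$G(1/n)\le C\sum_{j\le\log_2n}2^{j\gamma}\epsilon_j=O(n^\gamma),$$
we have $|Z_n|\ge\frac12n^{-\gamma}G(\xi_{n2})-O(1)$.

Fix $a>0$ and let $p_m=P(G(\xi_1)>a2^{m\gamma}b_{2^m})$. Consider the event that at least two of the $\xi_i$ with $2^{m-1}<i\le2^m$ satisfy $G(\xi_i)>a2^{m\gamma}b_{2^m}$. These events are independent and have probabilities at least $c\min(1,4^mp_m^2)$. By (9), infinitely many occur. Hence $\limsup|Z_n|/b_n\ge a/2$ a.s., for every $a$. □

COROLLARY. *The LIL holds for all admissible scores if and only if* V *and* E *hold and $\lambda=0$.*

## 5. Scores generated by a single function

The scores in Theorem 2 change with $n$. We now show that one continuous function can store all the sign patterns, because the grids $\{i/p\}$ for distinct primes $p$ are disjoint. In this section $\beta_1,\beta_2\ge0$ and
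$$J=Bf,\qquad f\in C[0,1],\qquad c_{ni}=J(i/(n+1)).\tag{16}$$

A *logarithmic modulus* is a positive nondecreasing function $\omega$ on $(0,1]$ such that $\omega(h)/h$ is nonincreasing and $\omega(h)\le C\omega(h^2)$. Write $\omega_f$ for the modulus of continuity of $f$. Let $\mathbb H_\omega$ be the Banach space of $f\in C[0,1]$ with finite norm $\|f\|+\sup_h\omega_f(h)/\omega(h)$. The choice $\omega=1$ gives $C[0,1]$.

THEOREM 3. *Let $\beta_1,\beta_2\ge0$, assume* V, *and use the scores* (16).

(a) *For every $f\in C[0,1]$,*
$$Z_n=S_n+O\big(\omega_f(n^{-1/4})\Lambda(n)\big)+o(b_n)\quad\text{a.s.}$$

(b) *Let $\omega$ be a logarithmic modulus. Let $w_n>0$ be nondecreasing with $w_{n^2}\le Cw_n$, and suppose that*
$$\limsup\omega(1/n)\Lambda(n)/w_n=\infty.\tag{17}$$
*Then for every $f$ outside a meagre subset of $\mathbb H_\omega$, and every sequence of constants $a_n$,*
$$\limsup n^{1/2}|T_n-a_n|/w_n=\infty\quad\text{a.s.}\tag{18}$$

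*In particular, the LIL holds for every $f\in C[0,1]$ if and only if $\lambda<\infty$.*

PROOF. (a) Here E is void and $|J_n|\le MB$ for some $M$. By Lemma 2, the set $D(h_n)$ contributes $o(b_n)$ to $Z_n-S_n$. Outside that set, $A_n(t)$ is an average of values $B(u)f(u)$ with $|u-t|\le|\Gamma_n(t)-t|+1/n$. So by (7), a.s. for large $n$,
$$|A_n-J|\le B\{\omega_f(n^{-1/4})+O(1/\log n)\}$$
there. Lemma 1 gives $\int|U_n|\,d\rho=O(\Lambda(n)+b_n)$, and (3) completes the proof.

(b) By (17), $\Lambda(N)\to\infty$. For a large integer $N$, apply Lemma 3 with $\delta=1$ and $h=N^{-5}$. Then $2^d\le4N^2$. By Chebyshev's estimate, $(N^{20},2N^{20}]$ contains at least $cN^{20}/\log N$ primes. Some subinterval of length $N^3$ therefore contains distinct primes $p(s)$, one for each $s\in\{-1,1\}^d$.

The points $0$, $1$ and $i/p(s)$, $0<i<p(s)$, are at mutual distances at least $N^{-40}/4$. Put $\omega_N=\omega(N^{-40})$. Define $f_N$ by linear interpolation from the values
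$$f_N(0)=f_N(1)=0,\qquad f_N(i/p(s))=\omega_N\sum_ks_k1_{K_k}(i/p(s)).$$
Then $\omega_{f_N}(u)\le8\omega_N\min(1,N^{40}u)\le8\omega(u)$, so the $f_N$ are bounded in $\mathbb H_\omega$. At the sample size $n(s)=p(s)-1$, the scores of $f_N$ are $\omega_N\varphi_s(i/(n(s)+1))$.

Let $n_0$ be the least $n(s)$. Then $\|U_{n(s)}-U_{n_0}\|\le2N^{-7}$ for every $s$. In particular, with probability tending to one, $\|\Gamma_{n(s)}-I\|\le h$ for every $s$. Hence (10), Lemma 3 and (11) give, uniformly in $s$,
$$Z_{n(s)}(f_N)/\omega_N=-\sum_ks_k\int_{K_k}W_{n_0}\,d\rho+o_P(1).\tag{19}$$

Let $Z_n'$ be computed from an independent copy of the sample, and set
$$\Phi(f)=\sup_n|Z_n(f)-Z_n'(f)|/w_n.$$
The difference of two independent bridges is $2^{1/2}$ times a bridge. So (19) and Lemma 4 show that, with probability tending to one,
$$\max_s|Z_{n(s)}(f_N)-Z'_{n(s)}(f_N)|\ge\tfrac12\omega_N\Lambda(N).$$
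Also $\omega_N\ge c\,\omega(1/N)$ and $w_{n(s)}\le Cw_N$. By (17), $\Phi(f_N)\to\infty$ in probability along a subsequence.

We finish with the classical category argument of Banach, Steinhaus and Saks. The sets
$$\mathcal F_k=\{f\in\mathbb H_\omega:P(\Phi(f)>k)\le\tfrac14\}$$
are closed, by lower semicontinuity of $\Phi$ and Fatou's lemma. If $\mathcal F_k$ contained a ball about $f_0$, it would contain every $f_0+\eta f_N$ for some $\eta>0$. Subadditivity of $\Phi$ would then give $P(\Phi(f_N)>2k/\eta)\le\frac12$ for all $N$, a contradiction. Thus $\bigcup\mathcal F_k$ is meagre, and $P(\Phi(f)=\infty)\ge\frac14$ for every $f$ outside it.

If (18) failed for such an $f$ and some $(a_n)$, its left side would be finite a.s., by the Hewitt–Savage law. The same would hold for the independent copy. Then $\Phi(f)$ would be finite a.s., a contradiction. □

## 6. Examples

EXAMPLE 1 (The factor $t^\delta$). Assumption 1 of [14] requires $Bq|g|\le M[t(1-t)]^\delta$ for some $\delta>0$. Put
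$$\epsilon(t)=\frac1{L(1/t)\,(LL(1/t))^{1/2}},$$
and let $\beta_1,\beta_2>-\frac32$. If $Bq|g|=o(\epsilon(t(1-t)))$ at both endpoints, the LIL holds for all admissible scores.

For $\beta_1<\frac12$, the $o$ cannot be replaced by $O$. Let $g(t)=-at^{\beta_1-1/2}\epsilon(t)$ near $0$, where $a>0$, and let $g$ be constant near $1$. Then the largest limit set is
$$\Big[-\sigma-\frac{a(1-2\beta_1)}{\pi^{1/2}},\ \ \sigma+\frac{a(1-2\beta_1)}{\pi^{1/2}}\Big].$$

PROOF. By monotonicity of $g$, we have $\epsilon_j=O(j^{-1}(Lj)^{-1/2})$ in both cases, with $o$ in the first. This gives V, and $\lambda=0$ in the first case. Assumption E holds because $4/(1-2\beta_i)>1$ when $-\frac32<\beta_i<0$. In the second case $Bqg'\sim a(\frac12-\beta_1)\epsilon(t)/t$ at $0$, so $\Lambda(n)\sim a(1-2\beta_1)(LLn)^{1/2}$. Apply Theorems 1 and 2. □

In the remaining examples $g=F^{-1}$, where $F$ is the df of $X$, and $\beta_1=\beta_2=\frac12-\frac1r$ with $r\ge2$. This is the envelope of Example 1 of [14] with $\delta=0$. For a nonnegative sequence $y$ we use the quantile function
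$$g_y(t)=-\sum_{j\ge2}2^{j/r}y_j1\{t\le2^{-j}\}.$$
It satisfies V exactly when $\sum y_j^2<\infty$, and $\Lambda(2^m)$ is comparable to $\sum_{j\le m}y_j$.

EXAMPLE 2 (The sharp moment). Let
$$\psi_r(x)=x^r(Lx)^{r-1}(LLx)^{r/2-1}.$$
If $E\psi_r(|X|)<\infty$, the LIL holds for all admissible scores. Conversely, let $\psi\ge0$ satisfy $\psi(x)=o(\psi_r(x))$ as $x\to\infty$. Then there are an $X$ satisfying V and $E\psi(|X|)<\infty$, and scores of the form (16), for which (18) holds with $w_n=b_n$ under every centering.

PROOF. Let $x_j$ be an upper $2^{-j-2}$ quantile of $|X|$. Then $\epsilon_j\le C2^{-j/r}x_j$ and $\sum2^{-j}\psi_r(x_j)\le8E\psi_r(|X|)$. Treating the indices with $x_j<2^{j/(2r)}$ separately, we obtain
$$\sum_j\epsilon_j^r\,j^{r-1}(Lj)^{r/2-1}<\infty.$$
This implies V. For $r=2$ the implication is immediate, and for $r>2$ it follows from $\epsilon_j=O(j^{-1+1/r})$. Hölder's inequality gives
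$$\sum_{j_0\le j\le m}\epsilon_j\le C(Lm)^{1/2}\Big(\sum_{j\ge j_0}\epsilon_j^r\,j^{r-1}(Lj)^{r/2-1}\Big)^{1/r}.$$
So $\lambda=0$, and Theorem 1 applies.

For the converse take integers $m_k>k$ with $m_{k+1}>m_k^2$. Put $y_j=kj^{-1}(Lj)^{-1/2}$ for $m_k<j\le m_k^2$, and $y_j=0$ otherwise. Then $\sum y_j^2<\infty$. The $k$th block has sum at least $ck(Lm_k)^{1/2}$, so $\lambda=\infty$ for $g_y$.

For $j$ in a block, $2^{j/r}y_j\le|g_y|\le C2^{j/r}y_j$ on $\Delta_j$. Between blocks $g_y$ is constant. The $k$th block and the gap after it therefore contribute at most
$$Ck^r\sum_{m_k<j\le m_k^2}(jLj)^{-1}\le Ck^r$$
to $E\psi_r(|X|)$. Let $m_k$ grow so fast that $\psi\le2^{-k}\psi_r$ at the values concerned. Then $E\psi(|X|)<\infty$, and Theorem 3(b) applies with $\omega=1$. □

EXAMPLE 2a (Stigler's statistics). Take $r=2$, so that $B=1$ and
$$T_n=n^{-1}\sum_1^nJ(i/(n+1))X_{ni},\qquad J\in C[0,1],$$
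where the $X_{ni}$ are the order statistics of a sample from $F$. By Example 2, the sharp moment condition for the LIL is $EX^2\log^+|X|<\infty$.

For an explicit case, let $X\ge0$ have $P(X>x)=(x\log x)^{-2}$ for large $x$. Then $EX^2<\infty$ and $\Lambda(n)\sim LLn$. By [13], $n^{1/2}(T_n-ET_n)$ is asymptotically $N(0,\sigma^2)$ for every $J\in C[0,1]$. Yet for every $J$ outside a meagre set, Theorem 3 gives
$$\limsup n^{1/2}|T_n-ET_n|/b_n=\infty\quad\text{a.s.}$$

EXAMPLE 3 (Finite variance only). For the statistics of Example 2a the following hold.

(a) Let $\omega$ be a logarithmic modulus. The LIL holds for all $J\in\mathbb H_\omega$ and all $F$ of finite variance if and only if
$$\omega(h)=O\big((LL(1/h)/L(1/h))^{1/2}\big)\qquad\text{as }h\to0.$$

(b) For every $J\in C[0,1]$ and every $F$ of finite variance, $Z_n=o((\log n)^{1/2})$ a.s. For any positive $w_n=o((\log n)^{1/2})$, there are such $J$ and $F$ for which (18) holds under every centering.

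PROOF. The positive assertions follow from Theorem 3(a) and (3). For the negative ones take $w_n=b_n$ in (a) and $\omega=1$ in (b). In (b) we may first enlarge $w_n$ to
$$\max_{k\le n}\Big\{(Lk)^{1/2}\sup_{l\ge k}w_l(Ll)^{-1/2}\Big\}.$$
This sequence is still $o((\log n)^{1/2})$, and it has the regularity required in Theorem 3.

In both cases $m^{1/2}\omega(2^{-m})/w_{2^m}$ is unbounded. By the uniform boundedness principle in $\ell^2$, there is a nonnegative $y\in\ell^2$ for which $\omega(2^{-m})w_{2^m}^{-1}\sum_{j\le m}y_j$ is unbounded. Then $g_y$ satisfies V and (17). □

EXAMPLE 4 (Integrated scores). Let $r=2$ and $c_{ni}=n\int_{(i-1)/n}^{i/n}f\,dI$ with $f\in C[0,1]$. With the centering $\mu_n$, the thresholds of Examples 2a and 3 for the moment, the modulus and the rate are unchanged. They are therefore not an artifact of evaluating $J$ on a grid. The construction repeats, at every dyadic scale, the discontinuity at an atom used in Example 3 of [14].

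PROOF. Theorem 1 and the proof of Theorem 3(a) apply to these scores. Our counterexamples for the three thresholds used $g=g_y$ with $y\in\ell^2$. It is therefore enough to show, for such $g$, that (17) implies $\limsup|Z_n|/w_n=\infty$ a.s. for some $f\in\mathbb H_\omega$.

Let $n=2^{4m}$. For $2\le j\le m$ and $|u-2^{-j}|\le2^{-j-3}$, put
$$f_m(u)=\omega(1/n)\max\{-1,\min\{1,n(u-2^{-j})\}\}.$$
Let $f_m$ vanish on $[0,3\cdot2^{-m-2}]$ and at $1$, and interpolate linearly elsewhere. The $f_m$ are bounded in $\mathbb H_\omega$. With probability tending to one, $\|\Gamma_n-I\|\le2^{-m-3}$, and then (6) gives
$$-Z_n(f_m)/\omega(1/n)=\sum_{2\le j\le m}2^{j/2}y_j|U_n(2^{-j})|+o(1).$$
Apply (11) and Lemma 4, taking the sets there to be the points $2^{-j}$. The sum exceeds $\frac12\Lambda(2^m)$ with probability tending to one. The category argument of Theorem 3 now applies with $\Phi(f)=\sup_n|Z_n(f)|/w_n$. □

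## REFERENCES

[1] DE ACOSTA, A., KUELBS, J. and LEDOUX, M. (1983). An inequality for the law of the iterated logarithm. In *Probability in Banach Spaces IV*, Lecture Notes in Math. **990** 1–29. Springer, Berlin.

[2] DEL BARRIO, E., GINÉ, E. and MATRÁN, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

[3] BOOS, D. D. (1979). A differential for L-statistics. *Ann. Statist.* **7** 955–959.

[4] DEDECKER, J. and MERLEVÈDE, F. (2023). Almost sure invariance principle for the Kantorovich distance between the empirical and the marginal distributions of strong mixing sequences. arXiv:2301.05512.

[5] EINMAHL, U. and LI, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360** 6677–6693. arXiv:math/0608687.

[6] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **32** 111–131.

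[7] LEDOUX, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc., Providence.

[8] LI, D., LIU, D. and ROSALSKY, A. (2008). On the law of the iterated logarithm for L-statistics without variance. *Bull. Inst. Math. Acad. Sinica (N.S.)* **3** 417–432.

[9] LI, D., RAO, M. B. and TOMKINS, R. J. (2001). The law of the iterated logarithm and central limit theorem for L-statistics. *J. Multivariate Anal.* **78** 191–217.

[10] MASON, D. M. and SHORACK, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Ann. Probab.* **20** 1779–1804.

[11] NORVAIŠA, R. and ZITIKIS, R. (1991). Asymptotic behaviour of linear combinations of functions of order statistics. *J. Statist. Plann. Inference* **28** 305–317.

[12] SHORACK, G. R. (1972). Functions of order statistics. *Ann. Math. Statist.* **43** 412–427.

[13] STIGLER, S. M. (1974). Linear functions of order statistics with smooth weight functions. *Ann. Statist.* **2** 676–693.

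[14] WELLNER, J. A. (1977). A law of the iterated logarithm for functions of order statistics. *Ann. Statist.* **5** 481–494.
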